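# R2-B2-Slack: Recursive Reasoning with Square-Root Regret in Games with Matérn Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies repeated games in which an agent's unknown payoff function is drawn from a Gaussian process. Dai et al. (2020) showed that an agent reasoning at level $k\ge2$, one level above its opponent, has external regret $O(\sqrt{T\beta_T\gamma_T})$. For a Matérn kernel of smoothness $\nu$ on a $d$-dimensional joint action space, this is $\tilde O(T^{(\nu+d)/(2\nu+d)})$. We give an algorithm, R2-B2-Slack, whose regret is $\tilde O(\sqrt T)$ with high probability for every $\nu>0$, every fixed dimension and all compact action sets. The exponent $1/2$ cannot be lowered in general. We also show that predicting the opponent's action is necessary: in some games with a public signal, every agent that knows only the opponent's mixed strategy has expected regret at least $T^{1/2+\varepsilon}$.

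## 1 Introduction

An attacker $\mathcal A$ that repeatedly perturbs the input of a classifier, and a defender $\mathcal D$ that transforms this input, play a repeated game whose payoffs can only be learned from noisy evaluations. A *Gaussian process* (GP) prior lets each agent generalize from one joint action to nearby ones, as in *Bayesian optimization* (BO).

Dai et al. (2020) combined BO with recursive reasoning in their R2-B2 algorithm. An agent at level $0$ randomizes. An agent at level $1$ responds to the opponent's mixed strategy. An agent at level $k\ge2$ simulates a level-$(k-1)$ opponent, and so knows its action in advance. Their main result (their Theorem 3) bounds the regret of this last agent by $\sqrt{C_1T\beta_T\gamma_T}$. Here $C_1$ is a constant, $\beta_T$ is logarithmic, and $\gamma_T$ is the maximum information gain over joint actions.

For Matérn kernels, $\gamma_T=\tilde O(T^{d/(2\nu+d)})$ (Vakili et al., 2021; Iwazaki, 2025). With $\nu=5/2$ and eight dimensions per agent, the regret bound is about $T^{0.88}$. The same leading term appears in the bound for GP-MW (Sessa et al., 2019), which does no recursive reasoning. Can knowledge of the opponent's action improve the exponent?

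This paper shows that it can remove the information gain from the bound. We prove regret $\tilde O(\sqrt T)$ for all Matérn kernels against any opponent that the agent can simulate (Section 3.2). We then prove that no such guarantee holds at levels $0$ and $1$ (Section 3.3).

The agent does not try to learn a best response to each of the opponent's actions. It mostly plays greedily, which builds a lead over every fixed action as measured by the posterior mean. It explores just enough to keep the *accumulated* posterior error at each action below that lead plus $\tilde O(\sqrt T)$.

## 2 Background and Problem Formulation

The action sets $\mathcal X_1\subseteq[0,1]^{d_1}$ and $\mathcal X_2\subseteq[0,1]^{d_2}$ are nonempty, compact and nonrandom. They may be finite. Let $d=d_1+d_2$. The payoff $f_1$ of $\mathcal A$ is a centered GP on $\mathbb R^d$ with an isotropic Matérn kernel $\mathcal K$ of smoothness $\nu>0$ and unit variance. The payoff of $\mathcal D$ is $f_2$.

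Before play, both agents may see a public signal $\zeta$, such as earlier data. We assume that $(f_1,f_2,\zeta)$ is jointly Gaussian with known law. With no signal, this includes the constant-sum, common-payoff and independent general-sum games of Dai et al. (2020).

In round $t=1,\dots,T$, the agents play $x_t\in\mathcal X_1$ and $z_t\in\mathcal X_2$. They receive $y_{i,t}=f_i(x_t,z_t)+\epsilon_{i,t}$ for $i=1,2$, with independent noises $\epsilon_{i,t}\sim\mathcal N(0,\varsigma_i^2)$ and $\varsigma_1>0$. Monitoring is perfect: the *public history* consists of $\zeta$ and all past actions and payoffs. The external regret of $\mathcal A$ is
$$R_{1,T}=\max_{x\in\mathcal X_1}\sum_{t=1}^T\big[f_1(x,z_t)-f_1(x_t,z_t)\big].$$

The action $z_t$ may be any measurable function of the public history and an independent random seed. Before it moves, $\mathcal A$ has a prediction $\hat z_t$, which is a function of the same arguments. Let $M_T$ be the number of rounds with $\hat z_t\ne z_t$. If $\mathcal D$ runs R2-B2 at a known level $k-1\ge1$, then $\mathcal A$ can compute $z_t$ from the public history, and $M_T=0$.

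## 3 Slack-Based Recursive Reasoning (R2-B2-Slack)

### 3.1 Slack and Monitors

Distances are in the maximum norm. A *cell of depth $j$* is a cube of side $h_j=2^{-j}$ in the dyadic partition of a unit cube. Two cells of the same depth have the same *color* if their indices agree modulo 2 in every coordinate. Distinct cells of one color are at least $h_j$ apart.

Given $\delta\in(0,1)$ and a large constant $A_0$, set
$$L=\lceil A_0\log(2T/\delta)\rceil,\qquad \beta=\sqrt{2L},\qquad \tau_j=L^{-3}h_j^\nu .$$
Let $J$ and $r$ be the least nonnegative integers with $h_J^\nu\le T^{-1/2}$ and $h_r^\nu\le L^{-7}$. The agent plays in a fixed $T^{-2/\min(\nu,1)}$-net $X\subseteq\mathcal X_1$ whose size is polynomial in $T$.

Let $\mu_t(x)$ and $\sigma_t(x)$ be the posterior mean and standard deviation of $f_1(x,\hat z_t)$ given the public history before round $t$. The *gap* and the *slack* of $x\in X$ are
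$$\Delta_t(x)=\max_{x'\in X}\mu_t(x')-\mu_t(x),\qquad S_t(x)=S_{t-1}(x)+\Delta_t(x),\qquad S_0=0 .$$
The agent runs $L$ *monitors*, indexed by $i=0,\dots,L-1$. Monitor $i$ has budget $D_i=2^i\sqrt T$ and watches the shrinking set $G_t=\{x\in X:S_t(x)\le D_i\}$. It stops if this set becomes empty. We suppress the index $i$ where possible.

#### 3.1.1 Phases

A monitor works in phases. At the start of a phase, its *depth* $j$ is set to the least $j<J$ such that $G_t$ meets $4L$ depth-$j$ cells of one color. If there is no such $j$, the depth is $J$.

Let $U$ be the union of all depth-$j$ cells that meet $G_t$ at this time. By minimality of $j$, there are at most $4^{d_1+1}L$ of them. The depth-$(j+r)$ cells inside $U$ are the *patches* of the phase. There are at most $N=4^{d_1+1}L\,2^{rd_1}$ patches. Put $s=h_{j+r}^\nu$, so that $s\le L^{-4}\tau_j$.

A phase of depth $J$ is never replaced. If $j<J$, fix $4L$ depth-$j$ cells of one color that meet $G_t$. Let $\pi$ give mass $1/(4L)$ to each, spread uniformly over its points in $G_t$. The measure $\pi$ stays fixed during the phase. The next phase starts in the first round with $\pi(G_t)<1/2$.

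#### 3.1.2 Audits

For a patch $c$, let $\phi(x)$ be the vector of monomials of degree less than $\nu+d/2$, in coordinates that rescale $c$ to the unit cube. If $c$ meets $G_t$, let $\rho_{t,c}$ minimize
$$\Phi_t(\rho)=\frac{\langle\rho,S_t\rangle}{D_i}-\log\det V(\rho),\qquad V(\rho)=\Big(\frac sT\Big)^2I+\sum_x\rho(x)\phi(x)\phi(x)^\top,$$
over probability vectors on $G_t\cap c$. An *audit* of $c$ plays an action drawn from $\rho_{t,c}$.

#### 3.1.3 Probes

In a phase of depth $j<J$, a round is *flat* if
$$\pi\{x\in G_t:\Delta_t(x)\le\tau_j\}\ge1/4.$$
A flat round is *tied* if also $\beta\sigma_t(x)\le\tau_j$ for all $x\in G_t$. In a tied round, the monitor proposes as its *probe* one $x\in X$ satisfying
$$\beta\sigma_t(x)\ge\Delta_t(x)+L^{-3}\max\{h_j,\operatorname{dist}(x,U)\}^\nu,\tag{1}$$
if such a point exists.

> **Algorithm 1 (R2-B2-Slack).** In round $t$:
> 1. Obtain $\hat z_t$. Compute $\Delta_t$ and $S_t$, and update the monitors.
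> 2. Choose one of the following options at random. Each audit of monitor $i$ has probability $p_i=2^{-i}/(4N)$. Each proposed probe has probability $1/(2L)$. With the remaining probability, play a maximizer of $\mu_t$ on $X$.
> 3. Observe $z_t$ and the payoffs, and update the posterior.
> 4. If $z_t\ne\hat z_t$, undo this round's changes to the slack and the monitors.

Audits and probes each have total probability at most $1/2$, so step 2 is well defined.

### 3.2 Level-$k\ge2$ Strategy

Our main result is proved in Appendix C.

**Theorem 1.** *Let $\nu>0$, and let $A_0$ be sufficiently large in terms of $\mathcal K$, $d_1$, $d_2$ and $\varsigma_1$. For every $T\ge1$, $\delta\in(0,1)$, and every game and opponent as in Section 2, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$R_{1,T}\le L^{O(1+d/\nu)}\sqrt T+L\,M_T .$$
*In particular, if $\mathcal A$ simulates an opponent that runs R2-B2 at level $k-1\ge1$, then $R_{1,T}=\tilde O(\sqrt T)$.*

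Theorem 1 replaces the exponent $(\nu+d)/(2\nu+d)$ of Dai et al. (2020) by $1/2$. The bound does not depend on the sizes of the action sets.

When $\mathcal X_2$ is a single point, the game reduces to ordinary BO. For $\mathcal X_1=[0,1]$, Scarlett (2018) proved that every algorithm then has expected regret $\Omega(\sqrt T)$, under regularity conditions that cover Matérn kernels with $\nu>2$. So the exponent cannot be lowered in general.

### 3.3 Level-0 and Level-1 Strategies

An agent at level $0$ or $1$ knows at most the opponent's mixed strategy. The next result, proved in Appendix D, shows that this is not enough.

**Theorem 2.** *Let $\nu>0$ and $d_1,d_2\ge1$. There is $\varepsilon>0$ such that, for all large $T$, there are a game as in Section 2 and a mixed strategy $\mathcal P$, determined by the public signal, with the following property. If $\mathcal D$ draws its actions independently from $\mathcal P$, then every strategy of $\mathcal A$ that uses only the public history and its own randomness has*
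$$\mathbb E[R_{1,T}]\ge T^{1/2+\varepsilon}.$$

In the same game, an agent that sees $z_t$ before moving has expected regret $\tilde O(\sqrt T)$, by Theorem 1 with $\delta=T^{-2}$. Foresight therefore improves regret by a polynomial factor.

## 4 Discussion

Three observations lead to Theorem 1. First, audits control the accumulated posterior error, apart from a remainder of order $s$ per round. Second, every round that is not flat adds slack on much of the support of $\pi$. There are too few such rounds for their remainders to matter.

Third, flat rounds cannot be frequent in any one cell of the opponent's actions, because Matérn paths rarely have many near-ties. Remainders from different cells then add in quadrature. This step uses the fact that $\mathcal D$ has no private information about $f_1$.

The results have limits. Theorem 1 concerns Matérn kernels and a new action rule, whereas the bound of Dai et al. holds for any bounded kernel. Its logarithmic factor is large, and we make no claim about practical horizons. Theorem 2 uses a nonempty public signal, which their model does not include.

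## 5 Related Work

Sessa et al. (2019) introduced GP-MW for unknown games with observed opponent actions, and Li et al. (2024) studied Thompson sampling in that model. The level-$k$ rule of Dai et al. (2020) is GP-UCB (Srinivas et al., 2010) with the opponent's action as a context. Contextual GP bandits (Krause and Ong, 2011; Shekhar and Javidi, 2018) compete with the best action for each context, which is a stronger benchmark than external regret.

Adversarial kernel bandits (Zhang et al., 2026) have regret $\tilde O(T^{(\nu+d_1)/(2\nu+d_1)})$ for oblivious payoffs of bounded Matérn RKHS norm. That model differs from ours, and its exponent also exceeds $1/2$.

For Matérn sample paths with no opponent, $\tilde O(\sqrt T)$ regret was proved by Scarlett (2018) in one dimension with $\nu>2$. Iwazaki (2025) extended this to higher dimensions under a further smoothness condition, which Takeno and Iwazaki (2026) removed. These proofs use quadratic growth around a single maximizer. In a game, the opponent can keep moving the maximizer or make it degenerate. We know of no earlier $\tilde O(\sqrt T)$ bound for Matérn games on continuous action sets.

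Several of our tools adapt known ideas:

- The phases resemble zooming (Kleinberg et al., 2008), and Lemma 3 follows the local information gain bounds of Janz et al. (2020).
- The audit rates resemble inverse gap weighting (Abe and Long, 1999).
- The audits combine optimal design (Kiefer and Wolfowitz, 1960) with the be-the-leader argument (Kalai and Vempala, 2005).
- Lemma 1 is in the spirit of the isolation lemma (Mulmuley et al., 1987).
- Lemma 4 uses the dyadic decomposition from the Rademacher–Menshov inequality.

## 6 Conclusion and Future Work

An agent that can simulate its opponent has regret $\tilde O(\sqrt T)$ in every Matérn game, and knowing only the opponent's mixed strategy does not suffice in general. It remains open whether the separation holds without a public signal, and what the optimal rate is when the opponent privately knows $f_1$.

## References

- Abe, N. and Long, P. M. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
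- Dai, Z., Chen, Y., Low, B. K. H., Jaillet, P., and Ho, T.-H. R2-B2: Recursive reasoning-based Bayesian optimization for no-regret learning in games. *ICML*, 2020.
- Dupont, T. and Scott, R. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 1980.
- Freedman, D. A. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.
- Iwazaki, S. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.
- Janz, D., Burt, D., and González, J. Bandit optimisation of functions in the Matérn kernel RKHS. *AISTATS*, 2020.
- Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. *JCSS* 71, 2005.
- Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.
- Kleinberg, R., Slivkins, A., and Upfal, E. Multi-armed bandits in metric spaces. *STOC*, 2008.
- Krause, A. and Ong, C. S. Contextual Gaussian process bandit optimization. *NeurIPS*, 2011.
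- Li, Y., Liu, L., Pu, W., Liang, H., and Luo, Z.-Q. Optimistic Thompson sampling for no-regret learning in unknown games. arXiv:2402.09456, 2024.
- Mulmuley, K., Vazirani, U., and Vazirani, V. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.
- Scarlett, J. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.
- Sessa, P. G., Bogunovic, I., Kamgarpour, M., and Krause, A. No-regret learning in unknown games with correlated payoffs. *NeurIPS*, 2019.
- Shekhar, S. and Javidi, T. Gaussian process bandits with adaptive discretization. *Electron. J. Stat.* 12, 2018.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.
- Takeno, S. and Iwazaki, S. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
- Vakili, S., Khezeli, K., and Picheny, V. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
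- Zhang, Y.-J., Qiu, H., Scarlett, J., and Jamieson, K. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585, 2026.

## A More Background

Write $f=f_1$. Constants $C$ depend only on $\mathcal K,d_1,d_2,\varsigma_1$, and $A_0$ is chosen after them. Thus $L$ exceeds any such constant, and $J+1$, $1+\log|X|$ and $\log(2T)$ are at most $CL/A_0$. We write $a\lesssim b$ for $a\le L^{O(1+d/\nu)}b$. For example, $2^{rd}\lesssim1$ and $N\lesssim1$.

An event is *negligible* if its probability is at most $(TL)^Ce^{-L/3}$. A union of $(TL)^C$ negligible events is negligible, and has probability at most $\delta$ once $A_0$ is large.

### A.1 Matérn Processes

On $\mathbb R^n$, the Matérn spectral density is comparable to $(1+|\omega|^2)^{-\nu-n/2}$. Its reproducing kernel Hilbert space $\mathcal H$ is therefore $H^{\nu+n/2}(\mathbb R^n)$, with an equivalent norm. Each slice $f(\cdot,z)$ is a Matérn process with the same $\nu$. For a finite linear combination $\lambda$ of point evaluations, the prior standard deviation of $\lambda f$ is $\|\lambda\|=\sup_{\|g\|_{\mathcal H}\le1}\lambda g$.

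**(F1) Bumps.** For a fixed smooth compactly supported $\chi$ and $h\le1$, scaling gives $\|\chi((\cdot-p)/h)\|_{\mathcal H}\le Ch^{-\nu}$. Testing against such a bump shows that, among finitely many $h$-separated points, the value of $f$ at one has conditional standard deviation at least $h^\nu/C$ given the others.

**(F2) Local polynomials.** Let $\Pi_Q$ be the $L^2(Q)$ projection onto polynomials of degree less than $\nu+d/2$. Summing over the cells $Q\subseteq[0,1]^d$ of side $u$,
$$\sum_Q\|g-\Pi_Qg\|_{L^\infty(Q)}^2\le Cu^{2\nu}\|g\|_{\mathcal H}^2 .$$
Indeed, on the unit cube, Sobolev embedding and the Bramble–Hilbert lemma of integer or fractional order (Dupont and Scott, 1980) give $\|g-\Pi g\|_\infty\le C|g|_{H^{\nu+d/2}}$. Rescale this, and use superadditivity of the squared Sobolev–Slobodeckij seminorm over disjoint cubes.

**(F3) Paths.** Let $\alpha_0=\min(\nu,1)/2$. By Fernique's theorem, outside a negligible event the $C^{\alpha_0}$ norm of $f$ on $[0,1]^d$ is at most $C\sqrt L$. Replacing $\mathcal X_1$ by $X$ then changes the regret by at most $C\sqrt L$. There is also a fixed dyadic grid $Z$, with $|Z|\le(TL)^C$, such that each $z$ can be rounded to a point of $Z$ in the same depth-$J$ cell while changing $f(\cdot,z)$ by at most $\tau_J$.

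### A.2 Posteriors and Martingales

Let $\mathcal F_t$ be generated by $\mathcal D$'s seed, the public history through round $t$, and $\mathcal A$'s random choices through round $t$. Given $\mathcal F_t$, the process $f$ has the usual Gaussian posterior, with mean $\bar f_t$ and covariance form $\Sigma_t$. These forms decrease in $t$, and $\Sigma_0(\lambda)\le\|\lambda\|^2$. Given $\mathcal F_{t-1}$ and the random choice of round $t$, the increment $\bar f_t-\bar f_{t-1}$ is centered Gaussian with covariance $\Sigma_{t-1}-\Sigma_t$.

Put $e_t(x)=f(x,\hat z_t)-\mu_t(x)$. Since $\hat z_t$ is $\mathcal F_{t-1}$-measurable, a Gaussian tail bound and (F3) show that, outside a negligible event,
$$|e_t(x)|\le\beta\sigma_t(x)\quad\text{and}\quad\Delta_t(x)\le L\qquad\text{for all }x\in X,\ t\le T.\tag{2}$$

We use three standard inequalities. For nonrandom $v$ and $b$, each fails with probability at most $2e^{-L}$.

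- **(M1)** If conditionally centered Gaussian increments have conditional variances summing to at most $v$, their sum is at most $\sqrt{2vL}$ in absolute value.
- **(M2)** If martingale increments are bounded by $b$ and have conditional variances summing to at most $v$, their sum is at most $C(\sqrt{vL}+bL)$ in absolute value (Freedman, 1975).
- **(M3)** For adapted $Y_t\in[0,1]$, each of $\sum_tY_t$ and $\sum_t\mathbb E[Y_t\mid\mathcal F_{t-1}]$ is at most twice the other plus $2L$.

## B Extension to More than Two Agents and Unknown Levels

With several opponents, let $z_t$ be their joint action and assume that all payoffs are jointly Gaussian. The proof uses their payoffs only through the posterior properties in Appendix A.2, so Theorem 1 holds unchanged.

Suppose next that $\mathcal D$ reasons at a fixed unknown level in $\{1,\dots,\bar k\}$. Let $\hat z_t$ be the most common prediction among the levels consistent with the past. Each mistake removes at least half of these levels. Hence $M_T\le\log_2\bar k$, and the regret remains $\tilde O(\sqrt T)$.

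## C Proof of Theorem 1

By (F3), each round with $\hat z_t\ne z_t$ costs at most $L$. Such rounds leave the slack and the monitors unchanged, and $\{\hat z_t=z_t\}\in\mathcal F_{t-1}$. We can therefore set their summands to zero in every martingale below. From now on, sums and counts of rounds refer to correctly predicted rounds.

For $x\in X$, the definitions give
$$\sum_t\big[f(x,z_t)-f(x_t,z_t)\big]=\Big[\sum_te_t(x)-S_T(x)\Big]+\sum_t\Delta_t(x_t)-\sum_te_t(x_t).\tag{3}$$
We show that each of the three terms is $\lesssim\sqrt T$.

### C.1 Near-Ties of Matérn Paths

**Lemma 1.** *Outside a negligible event, the following holds for all $j\le J$, $z\in[0,1]^{d_2}$ and $\ell\in\mathbb R$. Let $\mathcal C$ be a family of $L$ depth-$j$ cells of one color, with union $W$. Suppose each contains a point $x\in X$ with $f(x,z)\ge\ell-2\tau_j$. Then some $x'\in X$ satisfies*
$$f(x',z)>\ell+L^{-3}\max\{h_j,\operatorname{dist}(x',W)\}^\nu .$$

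*Proof.* Write $\tau=\tau_j$. For $F\in\mathbb R^X$, let $F^*(c)=\max_{X\cap c}F$. Let $E_{\mathcal C}$ be the set of $F$ for which some $\ell$ satisfies both of the following:

- $F^*(c)\in[\ell-3\tau,\ell+2\tau]$ for all $c\in\mathcal C$;
- $F(x)\le\ell+2L^{-3}\operatorname{dist}(x,W)^\nu$ on all other depth-$j$ cells of that color.

If the conclusion fails, rounding $z$ by (F3) gives $f(\cdot,z)\in E_{\mathcal C}$ for some $z\in Z$. Fix $z\in Z$, $j$ and the color, and let $\mathbb P$ be the law of $f(\cdot,z)$ on $X$. It suffices to prove $\sum_{\mathcal C}\mathbb P(E_{\mathcal C})\le e^{-L/3}$.

Take a smooth $\chi\ge0$, compactly supported in $(-1,1)^{d_1}$, whose integer translates sum to 1. For a set $B$ and $u\le1$, let $\chi_{B,u}$ be the sum of those functions $x\mapsto\chi(2x/u-a)$, $a\in\mathbb Z^{d_1}$, that do not vanish identically on $B$. It takes values in $[0,1]$, equals 1 on $B$, and vanishes at distance at least $u$ from $B$. If $B$ is a union of $n$ cubes of side at most $u$, then (F1) gives $\|u^\nu\chi_{B,u}\|_{\mathcal H}\le Cn$.

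Order the cells, and let $c_1$ be the first cell of $\mathcal C$. For $b\in\{0,1\}^{\mathcal C}$ with $b_{c_1}=0$, put
$$\psi_{\mathcal C,b}=6\cdot2^\nu L^{-3}\sum_{l=0}^jh_l^\nu\chi_{W,h_l}+11\tau\sum_{c\in\mathcal C}b_c\chi_{c,h_j}.$$
Then $\|\psi_{\mathcal C,b}\|_{\mathcal H}\le C/L\le1/8$. The first term equals a constant $\Psi$ on $W$. At distance $u\ge h_j$ from $W$, it is at most $\Psi-6L^{-3}u^\nu$, because the summand with $h_l\le u<2h_l$ vanishes.

Let $F\in E_{\mathcal C}+\psi_{\mathcal C,b}$, and put $\ell'=\ell+\Psi$. Then
$$F^*(c)-11\tau b_c\in[\ell'-3\tau,\ell'+2\tau]\quad(c\in\mathcal C),$$
while $F\le\ell'-4\tau$ on the other cells of that color. So $\mathcal C$ consists of the $L$ cells of that color with the largest maxima. Also, $b_c=1$ exactly when $F^*(c)-F^*(c_1)>5\tau$. Thus $F$ determines $(\mathcal C,b)$, and the sets $E_{\mathcal C}+\psi_{\mathcal C,b}$ are pairwise disjoint.

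The Cameron–Martin formula gives $\mathbb P(E+\psi)=\mathbb E[1_Ee^{-\xi-v/2}]$, where $\xi\sim\mathcal N(0,v)$ and $v\le\|\psi\|_{\mathcal H}^2$. Splitting according to whether $\xi\le L/4$,
$$\mathbb P(E_{\mathcal C})\le e^{L/4+1}\,\mathbb P(E_{\mathcal C}+\psi_{\mathcal C,b})+e^{-2L^2}.$$
Average over the $2^{L-1}$ values of $b$, and sum over the at most $2^{Jd_1L}\le e^{L^2}$ families. By disjointness, the sum is at most $2^{1-L}e^{L/4+1}+e^{-L^2}\le e^{-L/3}$. ∎

**Lemma 2.** *Outside a negligible event, the following holds for all $j\le J$. Let $\pi$ be any measure on $X$ giving mass $1/(4L)$ to each of $4L$ depth-$j$ cells of one color, and no mass elsewhere. Then the set of $z\in[0,1]^{d_2}$ for which*
$$\pi\{x:|f(x,z)-\ell|\le2\tau_j\}\ge1/4\quad\text{for some }\ell$$
*meets fewer than $2^{d_2+2}L$ cells of depth $j$.*

*Proof.* Suppose not, and put $n=4L$. Choose $n$ such points in distinct cells of one color, and round them to $z^1,\dots,z^n\in Z$. Let $\ell_1,\dots,\ell_n$ be the corresponding values of $\ell$.

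Draw $x^a$ from $\pi$ conditioned on its $a$-th cell. Mark $(a,b)$ if $|f(x^a,z^b)-\ell_b|\le3\tau_j$. The expected number of marks is at least $n^2/4$, so some choice of the $x^a$ has that many marks. Marked values with the same $b$ differ by at most $6\tau_j$.

Now fix the points and a pattern of at least $n^2/4$ marks. The $n^2$ points are $h_j$-separated. Reveal the marked values one at a time. By (F1), each value other than the first for its $b$ falls within $6\tau_j$ of that first value with conditional probability at most $CL^{-3}$. All of them do so with probability at most $(CL^{-3})^{n^2/4-n}\le e^{-3n^2}$. There are at most $2^{n^2}(|X||Z|)^n\le e^{2n^2}$ choices of points and pattern, so a union bound finishes the proof. ∎

### C.2 Posterior Errors

For a cell $Q\subseteq[0,1]^d$ of side $u$, let
$$Y_t(Q)=\sigma_t(x_t)^2\,1\{(x_t,z_t)\in Q,\ \sigma_t(x_t)\ge Lu^\nu\}.$$

**Lemma 3.** *For every $Q$, $\sum_tY_t(Q)\le L$. Outside a negligible event, $\sum_t\mathbb E[Y_t(Q)\mid\mathcal F_{t-1}]\le4L$ for all $Q$ of depth at most $J+r$.*

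*Proof.* Let $n$ rounds have $Y_t(Q)>0$, and let $\mathbf K$ be their kernel matrix. Discarding all other observations increases the posterior variances. The chain rule for determinants therefore gives $\sum_tY_t(Q)\le C\log\det(I+\varsigma_1^{-2}\mathbf K)$.

By (F2), each evaluation functional in $Q$ is within $Cu^\nu$ of a fixed subspace of dimension at most $C$. Orthogonal projection onto this subspace splits $\mathbf K$ into two positive semidefinite matrices. One has rank at most $C$ and trace at most $n$. The other has trace at most $Cnu^{2\nu}$. Hence
$$\sum_tY_t(Q)\le C\log(2T)+Cnu^{2\nu}.$$
Since $nu^{2\nu}\le L^{-2}\sum_tY_t(Q)$, the first claim follows. The second follows from (M3). ∎

The next lemma limits how much posterior error an adaptive choice of functionals can accumulate.

**Lemma 4.** *Let $\lambda_t$ be $\mathcal F_{t-1}$-measurable finite combinations of evaluations, and let $v$ be nonrandom. Except with probability $2e^{-L}$, the following holds. If $\|\sum_{t\in I}\lambda_t\|^2\le v|I|$ for every interval $I\subseteq\{1,\dots,T\}$, then*
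$$\Big|\sum_{t=1}^T\lambda_t(f-\bar f_{t-1})\Big|\le L^2\sqrt{vT}.$$

*Proof.* Here we sum over all rounds. Let $\Lambda_t=\sum_{u\le t}\lambda_u$. Summation by parts gives
$$\sum_{t=1}^T\lambda_t(f-\bar f_{t-1})=\sum_{t<T}\Lambda_t(\bar f_t-\bar f_{t-1})+\Lambda_T(f-\bar f_{T-1}).$$
The terms on the right are conditionally centered Gaussian with variances $\Gamma_t(\Lambda_t)$. Here $\Gamma_t=\Sigma_{t-1}-\Sigma_t$ for $t<T$, and $\Gamma_T=\Sigma_{T-1}$. These forms are nonnegative and sum to $\Sigma_0$.

Write $\lambda_I=\sum_{t\in I}\lambda_t$. Each $\Lambda_t$ is a sum of at most $L$ terms $\lambda_I$ over distinct dyadic intervals $I\subseteq\{1,\dots,T\}$. All such intervals together have length at most $LT$. By Cauchy–Schwarz, on every path satisfying the hypothesis,
$$\sum_t\Gamma_t(\Lambda_t)\le L\sum_I\sum_t\Gamma_t(\lambda_I)\le L\sum_I\|\lambda_I\|^2\le L^2vT.$$
Apply (M1). ∎

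We also need a bound at the played actions. Suppose $a_t$ is determined by $\mathcal F_{t-1}$ and the random choice of round $t$. Write
$$a_te_t(x_t)=a_t\big(y_{1,t}-\mu_t(x_t)\big)-a_t\epsilon_{1,t}.$$
Apply (M1) to both parts, adding $f$ to the filtration for the second. For nonrandom $v$, outside a negligible event,
$$\sum_ta_t^2\le v\quad\Longrightarrow\quad\Big|\sum_ta_te_t(x_t)\Big|\le C\sqrt{vL}.\tag{4}$$
Taking $a_t=1$ bounds the last term of (3).

### C.3 Properties of a Monitor

Fix monitor $i$ and write $D=D_i$.

**The monitor has at most $L^3$ phases.** All phases of depth $j$ use cells among the at most $CL$ cells met at the start of the first such phase. When a phase ends, one of these cells has lost more than half of the points it had in $G_t$ when the phase began. This happens at most $1+\log_2|X|$ times per cell. So the number of phases is at most $1+CJL(1+\log_2|X|)\le L^3$.

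For $x\in G_t$, let $c$ be its patch, and put $\rho=\rho_{t,c}$ and $V=V(\rho)$. Define
$$\omega_t^x(x')=\phi(x')^\top V^{-1}\phi(x),\qquad \lambda_t^xg=g(x,z_t)-\sum_{x'}\rho(x')\,\omega_t^x(x')\,g(x',z_t).$$

**Lemma 5.** *Within one phase:*

*(a) $|\omega_t^x(x')|\le C$ for all $x,x'\in G_t\cap c$.*

*(b) $\sum_t\langle\rho_{t,c},\Delta_t\rangle\le LD$ for every patch $c$.*

*(c) Let $I$ be a set of rounds with $x\in G_t$. For each depth-$(j+r)$ cell $B\subseteq[0,1]^{d_2}$, let $n_B$ count the $t\in I$ with $z_t\in B$. Then*
$$\Big\|\sum_{t\in I}\lambda_t^x\Big\|^2\le Cs^2\sum_Bn_B^2 .$$
*In particular, $\|\lambda^x_t\|\le Cs$.*

*Proof.* (a) The derivative of $\Phi_t$ at $\rho$, toward the point mass at $x$, is nonnegative. Thus
$$\phi(x)^\top V^{-1}\phi(x)\le\sum_{x'}\rho(x')\phi(x')^\top V^{-1}\phi(x')+\frac{S_t(x)}D\le\dim\phi+1 .$$
Cauchy–Schwarz gives the claim.

(b) The vector $\rho_{t,c}$ is also feasible at time $t-1$. Hence $\min\Phi_t\ge\min\Phi_{t-1}+\langle\rho_{t,c},\Delta_t\rangle/D$. All feasible values lie between $-C$ and $C\log(2T/s)$, an interval of length at most $L$. Now telescope.

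(c) Let $\|g\|_{\mathcal H}\le1$, so that $|g|\le1$. Suppose $z_t\in B$, and put $Q=c\times B$. Then $(\Pi_Qg)(\cdot,z_t)=\theta^\top\phi$ with $\|\theta\|_2\le C$. By the definition of $V$ and part (a),
$$|\lambda_t^x\Pi_Qg|=(s/T)^2|\theta^\top V^{-1}\phi(x)|\le Cs/T.$$
Part (a) also gives $|\lambda_t^x(g-\Pi_Qg)|\le C\|g-\Pi_Qg\|_{L^\infty(Q)}$. Sum over $t$, and apply Cauchy–Schwarz over $B$ together with (F2). ∎

**Lemma 6.** *Outside a negligible event, every phase of depth $j<J$ has the following properties.*

*(a) For each depth-$j$ cell $B\subseteq[0,1]^{d_2}$, the number of flat rounds with $z_t\in B$ is $\lesssim2^i/\tau_j^2$.*

*(b) The sum of $\sigma_t(x_t)^2$ over rounds in which this monitor's probe is played is $\lesssim1$.*

*(c) At most $4D/\tau_j$ rounds are not flat.*

*Proof.* Write $\tau=\tau_j$. Let $\mathcal Q(B)$ consist, for all $l\le j$, of the depth-$(l+r)$ cells of $[0,1]^d$ that meet $\{x:\operatorname{dist}(x,U)\le2h_l\}\times B$. Then $|\mathcal Q(B)|\le CL^22^{rd}\lesssim1$. Put $Y_t=\sum_{Q\in\mathcal Q(B)}Y_t(Q)$.

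Suppose that the probe is played and $z_t\in B$. Choose $l\le j$ with $h_l\le\max\{h_j,\operatorname{dist}(x_t,U)\}\le2h_l$. By (1), $\sigma_t(x_t)\ge L^{-3}h_l^\nu/\beta\ge Lh_{l+r}^\nu$. Therefore
$$Y_t\ge\sigma_t(x_t)^2\ge\tau^2/\beta^2.\tag{5}$$

In a tied round, put $\ell=\max_X\mu_t$. By (2),
$$\pi\{x:|f(x,z_t)-\ell|\le2\tau\}\ge1/4.\tag{6}$$
This set meets at least $L$ of the cells of $\pi$. Let $x'$ be given by Lemma 1. By (2), $\beta\sigma_t(x')\ge f(x',z_t)-\ell+\Delta_t(x')$. The cells lie in $U$, so $x'$ satisfies (1). Thus a probe exists in every tied round.

(a) Consider a flat round with $z_t\in B$. If it is tied, (5) gives $\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge\tau^2/(2L\beta^2)$.

If it is not tied, some $x\in G_t$ has $\sigma_t(x)>\tau/\beta$. Let $\rho$ be the audit distribution of its patch. The triangle inequality for posterior standard deviations and Lemma 5 give
$$\sigma_t(x)\le C\langle\rho,\sigma_t\rangle+Cs.$$
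Since $s\le L^{-4}\tau$, it follows that $\langle\rho,\sigma_t^2\rangle\ge\tau^2/(CL)$. Points with $\sigma_t<Ls$ contribute at most $L^{-6}\tau^2$ to this average. This patch is audited with probability $p_i$, so $\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge p_i\tau^2/(CL)$.

By Lemma 3, these conditional expectations sum to at most $4L|\mathcal Q(B)|$. This proves (a).

(b) By (6) and Lemma 2, the actions $z_t$ of tied rounds lie in at most $CL$ cells $B$. Apply (5) and the first part of Lemma 3 to each.

(c) We have $\pi(G_t)\ge1/2$ throughout the phase. So a round that is not flat has $\sum_{x\in G_t}\pi(x)\Delta_t(x)\ge\tau/4$. For each $x$, the sum of $\Delta_t(x)$ over rounds with $x\in G_t$ is at most $D$. Averaging over $\pi$ proves (c). ∎

### C.4 The Cost of Exploration

We now bound the middle term of (3). Greedy actions have gap zero.

By Lemma 5(b), the conditional expected gaps of all audits sum to at most
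$$\sum_{i<L}L^3\cdot N\cdot p_i\cdot LD_i\le L^5\sqrt T.$$
Apply (M2) to the gaps truncated at $L$. By (2) the truncation has no effect, so the realized cost of audits is $\lesssim\sqrt T$.

A probe has $\Delta_t(x_t)\le\beta\sigma_t(x_t)$ by (1). Sum Lemma 6(b) over the at most $L^4$ phases of all monitors, and use Cauchy–Schwarz. The probes cost $\lesssim\sqrt T$. Hence $\sum_t\Delta_t(x_t)\lesssim\sqrt T$.

### C.5 Slack Pays for the Posterior Error

Fix $x\in X$ and $i<L$, and write $D=D_i$. The martingales below are set to zero once $x$ leaves $G_t$, which is a predictable event. A union bound makes all their estimates hold simultaneously for all pairs $(x,i)$.

Suppose $S_T(x)\le D$, so that $x\in G_t$ throughout. With $c$ the current patch of $x$, we have
$$e_t(x)=H_t+\lambda_t^x(f-\bar f_{t-1}),\qquad H_t=\sum_{x'}\rho_{t,c}(x')\,\omega_t^x(x')\,e_t(x').$$

**The audited part.** Let $a_t=\omega_t^x(x_t)/p_i$ if monitor $i$'s audit of $c$ is chosen, and $a_t=0$ otherwise. By (M3) and Lemma 5(a), $\sum_ta_t^2\le C(Tp_i+L)/p_i^2$. Thus (4) applies to $\sum_ta_te_t(x_t)$.

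Given $f$ and $\mathcal F_{t-1}$, the mean of $a_te_t(x_t)$ is $H_t$. When $\max_X|e_t|\le\beta$, their difference is bounded by $C\beta/p_i$ and has conditional variance at most $C\beta^2/p_i$. This condition is predictable in the enlarged filtration and holds under (2), so (M2) applies. Combining the two bounds,
$$\sum_tH_t\lesssim\sqrt{2^iT}+2^i.\tag{7}$$

**The remainder outside flat rounds.** By Lemma 5(c) and a Gaussian tail bound, outside a negligible event every remainder satisfies $|\lambda_t^x(f-\bar f_{t-1})|\le C\beta s$. A phase of depth $J$ therefore contributes at most $\sqrt T$. By Lemma 6(c) and $s\le L^{-4}\tau_j$, the rounds of other phases that are not flat contribute at most
$$L^3\cdot4D\cdot C\beta L^{-4}\le D/4.\tag{8}$$

**The remainder in flat rounds.** Let $\lambda_t=\lambda_t^x$ in flat rounds, and $\lambda_t=0$ otherwise. Let $I$ be an interval within one phase. By Lemmas 5(c) and 6(a),
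$$\Big\|\sum_{t\in I}\lambda_t\Big\|^2\le Cs^2\,|I|\max_Bn_B\lesssim2^i|I|.$$
Any interval splits into at most $L^3$ such pieces, so a bound of the same form holds for all intervals. Lemma 4 gives
$$\sum_t\lambda_t(f-\bar f_{t-1})\lesssim\sqrt{2^iT}.\tag{9}$$

**Conclusion.** Given $x$, choose the least $i$ with $S_T(x)\le D_i$. It exists because $S_T(x)\le LT\le D_{L-1}$. Then $D\le\sqrt T+2S_T(x)$, and in particular $2^i\lesssim\sqrt T$. Since $2^iT=D\sqrt T$, equations (7)–(9) give, for some $P\lesssim1$,
$$\sum_te_t(x)\le\frac D4+P\sqrt{D\sqrt T}+P\sqrt T\le\frac D2+(P^2+P)\sqrt T\le S_T(x)+(P^2+P+1)\sqrt T.$$
This bounds the first term of (3) for every $x\in X$. Adding the discretization error from (F3) and the cost of mispredicted rounds proves Theorem 1. ∎

## D Proof of Theorem 2

By restricting to a coordinate plane, we may assume $d_1=d_2=1$. Take $f_2=0$. Fix a noninteger $\alpha\in(\nu,\nu+1/2)$, and set
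$$b=\frac{5+\alpha}{\alpha-\nu},\qquad K=\big\lfloor T^{1/(1+2b(\nu+1))}\big\rfloor,\qquad h=K^{-b},\qquad \eta=\frac{K^{1/4}}{\sqrt T}.$$
Then $b>10$ and $\eta\le h^{\nu+1}$. Let $\mathcal X_1=\{h,2h,\dots,Kh\}$ and $\mathcal X_2=[0,1]$.

### D.1 The Signal

Take smooth compactly supported functions $\chi$ and $\chi_0$. Let $\chi$ be supported in $(-1,1)$ with $\chi(0)=1$, and let $\chi_0=1$ on $[0,1]$. Put $\varphi_i(x,z)=\eta\,\chi(x/h-i)\chi_0(z)$ for $i=1,\dots,K$.

Since $\mathcal H=H^{\nu+1}(\mathbb R^2)$, we have $\|\varphi_i\|_{\mathcal H}\le C\eta h^{-\nu-1/2}\le C\sqrt h$. For large $T$ this gives $\sum_i\|\varphi_i\|_{\mathcal H}^2\le1$, so $\mathcal K-\sum_i\varphi_i\otimes\varphi_i$ is positive semidefinite. We may therefore write
$$f=g+\sum_i\xi_i\varphi_i,$$
where the $\xi_i$ are independent standard normal variables, independent of the GP $g$. The public signal is $g$. On the action sets, $f(ih,z)=g(ih,z)+\eta\xi_i$.

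### D.2 An Equalizing Mixed Strategy

Call $\mathcal P$ *equalizing* if $\int g(x,z)\,d\mathcal P(z)$ is the same for all $x\in\mathcal X_1$.

**Lemma 7.** *For large $T$, an equalizing strategy exists with probability at least a positive constant.*

*Proof.* We show that a suitable average of $f$ over $z$ is smoother in $x$ than the individual slices are.

Let $n=\lfloor\alpha\rfloor$, and partition $[0,1]$ into equal intervals $I_0,\dots,I_n$. By Plancherel's identity, $F_m(x)=\int_{I_m}f(x,z)\,dz$ has spectral density at most $C(1+\omega^2)^{-\nu-1}$. Its paths are therefore $C^\alpha$ on $[0,1]$.

The variables $F_m^{(l)}(0)$, for $1\le l\le n$ and $0\le m\le n$, have a nondegenerate joint Gaussian law. Indeed, the spectral density of $f$ is positive and the functions $\omega^l\,\widehat{1_{I_m}}(\omega')$ are linearly independent. With positive probability, the origin is thus interior to the convex hull of the $n+1$ vectors $(F_m^{(l)}(0))_{l=1}^n$. A positive combination of the $F_m$ then has its first $n$ derivatives zero at $0$. For $n=0$ this is automatic.

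So, with a positive probability independent of $T$, there is a step function $w$ with $1\le w\le C$ and
$$\Big|\int_0^1\big[f(x,z)-f(0,z)\big]w(z)\,dz\Big|\le Cx^\alpha\qquad(0\le x\le1).\tag{10}$$

Next, for $z\in[0,1/K]$, consider the $K\times K$ matrix with entries $f(ih,z+l/K)$, where $1\le i\le K$ and $0\le l<K$. Condition on all rows but one, and take a unit vector orthogonal to them. It has an entry of size at least $K^{-1/2}$. By (F1), its inner product with the remaining row has conditional standard deviation at least $h^\nu/(C\sqrt K)$.

Hence, except with probability $CK^{-1/2}$, every row is at Euclidean distance at least $h^\nu/K^2$ from the span of the others. By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ this holds for at least half of the $z\in[0,1/K]$. In that case,
$$\int_0^1\Big|\sum_iu_if(ih,z)\Big|\,dz\ge\frac{h^\nu}{2K^3}\qquad\text{whenever }\|u\|_\infty=1.\tag{11}$$
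Also, $\max_i|\xi_i|\le K$ with probability $1-o(1)$.

Suppose all these events hold and no equalizing strategy exists. Separate the convex hull of the vectors $(g(ih,z))_i$ from the line of constant vectors. This gives $u$ with $\|u\|_\infty=1$, $\sum_iu_i=0$, and $\sum_iu_ig(ih,z)>0$ for all $z\in[0,1]$. Replacing $g$ by $f$ changes this sum by at most $K^2\eta$. By (11) and (10),
$$\frac{h^\nu}{2K^3}\le\int_0^1w(z)\sum_iu_if(ih,z)\,dz+CK^2\eta\le CK(Kh)^\alpha+CK^2h^{\nu+1}.$$
By the choice of $b$, this implies $1\le C/K$, which is false for large $T$. ∎

### D.3 The Regret

Let $\mathcal P$ be a measurably chosen equalizing strategy when one exists, and uniform otherwise. Condition on $g$, which leaves the law of $\xi$ unchanged. Each $z_t$ is then independent of $(\xi,x_t)$. Comparing with the best response to $\mathcal P$ shows that the conditional expected regret is always nonnegative. When $\mathcal P$ is equalizing, it is at least
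$$\eta\,\mathbb E\sum_in_i\big(\max_l\xi_l-\xi_i\big),\tag{12}$$
where $n_i$ counts the plays of $ih$.

Define $\theta$ by $\mathbb P(\xi_1>\theta)=1/K$, so that $\theta\sim\sqrt{2\log K}$. Let the $\xi_i'$ be independent standard normal variables conditioned to exceed $\theta$. Compare the game with the one in which $\xi_i$ is replaced by $\xi_i'$. By the chain rule and convexity, the Kullback–Leibler divergence from the law of the first history to that of the second is at most
$$\frac{\eta^2}{2\varsigma_1^2}\,\mathbb E\big[n_i(\xi_i-\xi_i')^2\big].$$
Since $\sum_in_i=T$ and $\mathbb E\max_i(\xi_i-\xi_i')^2\le C\log K$, these divergences sum to at most $C\sqrt K\log K$. Pinsker's and Jensen's inequalities give
$$\mathbb E\sum_in_i1\{\xi_i>\theta\}=\frac1K\sum_i\mathbb E[n_i\mid\xi_i>\theta]\le\frac TK+CT\,\frac{\sqrt{\log K}}{K^{1/4}}=o(T).$$

We have $\mathbb P(\xi_1>\theta+1/\theta)\sim1/(eK)$. So the event $\{\max_l\xi_l>\theta+1/\theta\}$ has probability bounded away from zero. On this event, each play with $\xi_i\le\theta$ contributes at least $\eta/\theta$ to (12). Hence (12) is at least $\eta T/(C\theta)$ for large $T$. By Lemma 7,
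$$\mathbb E[R_{1,T}]\ge\frac{K^{1/4}\sqrt T}{C\sqrt{\log K}}.$$
Since $K$ grows as a fixed positive power of $T$, Theorem 2 follows. ∎
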